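\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Entropies of sums and differences under quadratic-form positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(X\) and \(Y\) be discrete real random variables whose joint mass function is symmetric and has a non-negative quadratic form. We show that the R\'enyi entropy inequality \(H_\alpha(X-Y)\le H_\alpha(X+Y)\), \(0<\alpha\le\infty\), holds throughout this class if and only if \(\alpha\in\{2,3,\ldots,\infty\}\). For \(1<\alpha\le2\) it holds with the optimal factor \(\alpha/(2\alpha-2)\), and for \(0<\alpha\le1\) no factor suffices. If \(X\) has min-entropy at least \(h\), the infimum of the Shannon entropy of \(X+Y\) is \(3\log h+O(\log\log h)\) as \(h\to\infty\). For independent pairs and for Cauchy-kernel laws, this entropy is at least linear in \(h\).
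\end{abstract}

\section{Introduction}

The sum of two independent copies \(X,Y\) of a real random variable is, in several senses, larger than their difference. \citet{Buja1994} proved
\begin{equation}\label{eq:moment}
   \E\abs{X-Y}^r\le\E\abs{X+Y}^r,\qquad 0<r\le2,
\end{equation}
and \citet{Lifshits2013} replaced the power by any real continuous negative definite function. For Shannon entropy the comparison is weaker. The difference \(H(X-Y)-H(X+Y)\) is unbounded \citep{Lapidoth2008}, but the entropic triangle inequality \citep{Ruzsa2009,Tao2010} gives the first of the two bounds
\begin{equation}\label{eq:iid}
   H(X-Y)\le2H(X+Y),\qquad H(X)\le H(X+Y).
\end{equation}
The second follows by conditioning on \(Y\).

\citet{ZhuangHu2026} obtained the case \(r=1\) of \eqref{eq:moment} for dependent pairs with the Cauchy-kernel law
\begin{equation}\label{eq:cauchy}
   \PP(X=a_i,Y=a_j)=\frac{d_id_j}{c_i+c_j},\qquad c_i,d_i>0,
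\end{equation}
and for its density analogue. \citet{Pang2026} then isolated the property that matters: \eqref{eq:moment} holds for every symmetric mass function or density with a non-negative quadratic form and a finite \(r\)-th moment, and it fails in this class for each \(r>2\). Thus \eqref{eq:moment} does not distinguish this class from independent pairs.

We ask what quadratic-form positivity implies about the entropy of \(X+Y\). We know of no earlier treatment of this question. For discrete pairs the answer is as follows.

Theorem \ref{thm:renyi} shows that the sum dominates the difference in R\'enyi entropy exactly at the orders \(2,3,\ldots,\infty\), and it gives the best multiplicative constant for \(0<\alpha\le2\). At the Shannon order both bounds in \eqref{eq:iid} fail with any constant, although they hold up to constants for the laws \eqref{eq:cauchy}. What survives is exponentially weaker. If all atoms of \(X\) are at most \(e^{-h}\), then \(H(X+Y)\ge3\log h-\log\log h-O(1)\) (Theorem \ref{thm:three}). With no assumption on the atoms,
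\[
   H(X+Y)\ge(3-o(1))\,\E\log\log\frac{e}{p_{X-Y}(X-Y)}
\]
as the expectation tends to infinity, where \(p_{X-Y}\) is the mass function of \(X-Y\) (Theorem \ref{thm:loglog}). The constant \(3\) is optimal in both statements. Outside the discrete case, \(X\) can be uniform on \([0,1]\) and \(X-Y\) absolutely continuous while \(X+Y\) is carried by a set of Hausdorff dimension zero (Corollary \ref{cor:continuous}).

The proofs adapt three classical ideas. The distinction between integer and non-integer orders follows the majorant argument of \citet{Hardy1935} and the perturbative counterexamples of \citet{Boas1962}. The extremal laws are lazy walks on the sum graphs of \citet{Chung1989}, with random generators as in \citet{AlonRoichman1994}. The lower bound uses a weighted form of the Hamming-ball test function behind the linear programming bound for codes \citep{MRRW1977,Navon2009}. We do not determine the best constant at non-integer orders above \(2\), nor the second-order term in Theorem \ref{thm:three}.

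\section{Model}

We call a pair \((X,Y)\) of real random variables \emph{positive} if it has the same law as \((Y,X)\) and
\begin{equation}\label{eq:positive}
   \E[u(X)u(Y)]\ge0\quad\text{for every bounded Borel }u:\R\to\R.
\end{equation}
The word refers to the quadratic form, not to the signs of \(X\) and \(Y\). By truncation and dominated convergence, positive pairs with a mass function or a joint density are exactly those in the two models of \citet{Pang2026}. Positivity is preserved by mixing laws, by applying the same Borel map to both coordinates, and by conditioning on an event \(\{X\in V,\,Y\in V\}\).

Condition \eqref{eq:positive} and symmetry make \(\E[u(X)\overline{v(Y)}]\) a non-negative Hermitian form. The Cauchy--Schwarz inequality with \(u(x)=e^{itx}\) and \(v(x)=e^{-itx}\) gives
\begin{equation}\label{eq:majorant}
   \abs{\E e^{it(X+Y)}}\le\E e^{it(X-Y)},\qquad t\in\R.
\end{equation}

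Logarithms are natural, and \(C\) denotes an absolute constant that may change from line to line. A discrete variable \(Z\) with mass function \(p_Z\) has R\'enyi entropies
\[
   H_\alpha(Z)=\frac1{1-\alpha}\log\sum_zp_Z(z)^\alpha,\qquad \alpha\in(0,1)\cup(1,\infty),
\]
Shannon entropy \(H(Z)=H_1(Z)=-\E\log p_Z(Z)\), and min-entropy \(H_\infty(Z)=-\log\max p_Z\). For \(1<\alpha<\infty\) we write \(\alpha'=\alpha/(\alpha-1)\), so that \(H_\alpha(Z)=-\alpha'\log\norm{p_Z}_\alpha\). We use the following standard facts. The entropy \(H_\alpha\) is non-increasing in \(\alpha\) and additive over independent coordinates. Applying a map does not increase it, and applying a map that is at most two-to-one on the support decreases it by at most \(\log2\).

An \emph{autocorrelation} is a function \(B(d)=\sum_zF(z)F(z+d)\), where \(F:\R\to\R\) has finite support.

\section{Lemmas}

\begin{lemma}\label{lem:compare}
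Let \((X,Y)\) be a discrete positive pair.
\begin{enumerate}
\item[(a)] \(\norm{p_{X+Y}}_k\le\norm{p_{X-Y}}_k\) for \(k=2,3,\ldots,\infty\).
\item[(b)] \(\E B(X+Y)\le\E B(X-Y)\) for every autocorrelation \(B\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(Z_1,\ldots,Z_k\) be independent copies of a discrete variable \(Z\) with characteristic function \(\varphi\). By dominated convergence,
\begin{align*}
   \norm{p_Z}_k^k&=\PP(Z_1=\cdots=Z_k)\\
   &=\lim_{R\to\infty}\frac1{(2R)^{k-1}}\int_{[-R,R]^{k-1}}
   \varphi(t_1)\cdots\varphi(t_{k-1})\,\varphi(-t_1-\cdots-t_{k-1})\dd t.
\end{align*}
Thus \eqref{eq:majorant} gives (a) for finite \(k\), and the case \(k=\infty\) follows in the limit.

For (b), put \(u_z(x)=F(z+x)-F(z-x)\). Since \(B\) is even,
\[
   B(x-y)-B(x+y)=\frac12\sum_zu_z(x)u_z(y).
\]
Only countably many \(u_z\) are non-zero on the atoms of \(X\), and \(\sum_z\abs{u_z(x)u_z(y)}\le4B(0)\). We may therefore take expectations term by term and apply \eqref{eq:positive}.
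\end{proof}

\begin{lemma}\label{lem:example}
Let \(N\ge3\) be odd, let \(0<\eps\le1/2\), and put \(m=\lceil4\eps^{-2}\log(4N)\rceil\). There are a positive pair \((X,Y)\) with uniform marginals on \(\{0,\ldots,N-1\}\) and an event \(D\) of probability \(\eps\) with the following properties. On \(D\), we have \(X=Y\). Conditionally on \(D^c\), the sum \(X+Y\) takes at most \(2m\) values and \(X-Y\) is uniform modulo \(N\). In particular,
\begin{equation}\label{eq:example}
   H(X+Y)\le\log(4m)+\eps\log N,
   \qquad
   p_{X-Y}=\eps\mathbf 1_{\{0\}}+(1-\eps)\rho,
\end{equation}
where \(\rho\) is a mass function bounded by \(1/N\).
\end{lemma}

\begin{proof}
Choose \(s_1,\ldots,s_m\) independently and uniformly in \(\Z_N\). For a non-trivial character \(\chi\), Hoeffding's inequality applied to the real and imaginary parts gives
\[
   \PP\Big(\Big\lvert\frac1m\sum_{j=1}^m\chi(s_j)\Big\rvert>\eps\Big)\le4e^{-m\eps^2/4}\le\frac1N.
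\]
There are \(N-1\) such characters. We can therefore fix the list so that a uniformly chosen entry \(S\) satisfies \(\abs{\E\chi(S)}\le\eps\) for all of them.

Take \(X\) uniform on \(\Z_N\), with \(X\), \(S\) and \(D\) independent. Set \(Y=X\) on \(D\) and \(Y=S-X\) on \(D^c\). The resulting law is symmetric. For a real function \(u=\sum_\chi\hat u(\chi)\chi\),
\[
   \E[u(X)u(S-X)]=\sum_\chi\hat u(\chi)^2\,\E\chi(S)\ge-\eps\,\E u(X)^2,
\]
because the trivial character contributes a non-negative term. Hence
\[
   \E[u(X)u(Y)]\ge\{\eps-(1-\eps)\eps\}\,\E u(X)^2\ge0.
\]

Now identify \(\Z_N\) with \(\{0,\ldots,N-1\}\subset\R\). On \(D^c\), the real sum \(X+Y\) equals \(S\) or \(S+N\), and \(X-Y\equiv2X-S\) is uniform modulo \(N\) because \(N\) is odd. Conditioning on \(\mathbf 1_D\), whose entropy is at most \(\log2\), gives \eqref{eq:example}.
\end{proof}

For odd \(N\ge9\), let \(\mathcal P_N\) denote the law obtained with \(\eps=1/\log N\). Then \(m\le C\log^3N\), so
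\begin{equation}\label{eq:PN}
   H(X+Y)\le3\log\log N+C\quad\text{under }\mathcal P_N.
\end{equation}

\begin{lemma}\label{lem:test}
Let \(b>0\), let \(\Sigma\subset\R\) be finite, and let \(e^{-b}\le\lambda_s\le1\) for \(s\in\Sigma\). Assume that
\[
   \sum_{s\in\Sigma}\lambda_s\log(e/\lambda_s)\le b.
\]
Then there is an autocorrelation \(B:\R\to[0,1]\), non-zero at no more than \(e^{8b}\) points, such that \(B(s)\ge\sqrt{\lambda_s}/4\) for all \(s\in\Sigma\).
\end{lemma}

\begin{proof}
For \(A\subseteq\Sigma\), write \(\sigma(A)=\sum_{s\in A}s\) and \(W(A)=\sum_{s\in A}\log(1/\lambda_s)\). Choose \(A\) at random by including each \(s\) independently with probability \(\lambda_s/(1+\lambda_s)\). A given set \(A\) then has probability \(e^{-W(A)}/\Pi\), where \(\Pi=\prod_s(1+\lambda_s)\le e^b\). Also \(\E W(A)\le b\). Define
\[
   \nu(z)=\PP\big(\sigma(A)=z,\ W(A)\le3b\big),
   \qquad
   B(d)=\sum_z\sqrt{\nu(z)\nu(z+d)}.
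\]
By the Cauchy--Schwarz inequality, \(0\le B\le1\). Every set with \(W(A)\le3b\) has probability at least \(e^{-4b}\). Thus the support of \(\nu\) has at most \(e^{4b}\) points, and that of \(B\) has at most \(e^{8b}\).

Fix \(s\in\Sigma\), and put
\[
   \nu_s(z)=\PP\big(\sigma(A)=z,\ s\notin A,\ W(A)\le2b\big).
\]
Clearly \(\nu(z)\ge\nu_s(z)\). Adding \(s\) to a set that does not contain it multiplies its probability by \(\lambda_s\) and increases \(W\) by at most \(b\). Hence \(\nu(z+s)\ge\lambda_s\nu_s(z)\). By independence and Markov's inequality,
\[
   B(s)\ge\sqrt{\lambda_s}\sum_z\nu_s(z)
   =\sqrt{\lambda_s}\;\PP(s\notin A)\,\PP\big(W(A\setminus\{s\})\le2b\big)
   \ge\frac{\sqrt{\lambda_s}}4.\qedhere
\]
\end{proof}

\section{Main results}

For \(0<\alpha\le\infty\), let \(\kappa(\alpha)\) be the supremum of \(H_\alpha(X-Y)/H_\alpha(X+Y)\) over all discrete positive pairs with \(0<H_\alpha(X+Y)<\infty\).

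\begin{theorem}\label{thm:renyi}
We have \(\kappa(\alpha)=1\) for \(\alpha\in\{2,3,\ldots,\infty\}\), and \(\kappa(\alpha)>1\) for every other \(\alpha>0\). More precisely:
\begin{enumerate}
\item[(i)] If \(0<\alpha\le1\), then \(\kappa(\alpha)=\infty\). There is even a sequence of finitely supported positive pairs along which \(H_\alpha(X+Y)\to0\) and \(H_\alpha(X-Y)\to\infty\).
\item[(ii)] If \(1<\alpha\le2\), then \(\kappa(\alpha)=\dfrac{\alpha}{2(\alpha-1)}\).
\item[(iii)] If \(2<\alpha<\infty\) is not an integer and \(k=\lceil\alpha\rceil\), then \(1<\kappa(\alpha)\le\dfrac{\alpha(k-1)}{k(\alpha-1)}\).
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the upper bounds. Let \(1<\alpha<\infty\) and \(k=\lceil\alpha\rceil\). Lemma \ref{lem:compare}(a) gives
\(\norm{p_{X-Y}}_\alpha\ge\norm{p_{X-Y}}_k\ge\norm{p_{X+Y}}_k\). Therefore
\[
   H_\alpha(X-Y)\le\frac{\alpha'}{k'}H_k(X+Y)\le\frac{\alpha'}{k'}H_\alpha(X+Y).
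\]
This proves the upper bounds in (ii) and (iii), and \(\kappa(\alpha)\le1\) for integers \(\alpha\ge2\). The same lemma gives \(\kappa(\infty)\le1\). Two independent symmetric signs show that \(\kappa(\alpha)\ge1\) for every \(\alpha\).

Next let \(1<\alpha\le2\). Apply Lemma \ref{lem:example} with \(N\) the least odd integer exceeding \(\eps^{-\alpha'}\), and let \(\eps\to0\). By \eqref{eq:example}, \(\norm{p_{X-Y}}_\alpha\le\eps+N^{-1/\alpha'}\le2\eps\). Thus
\[
   H_\alpha(X-Y)\ge\alpha'\log\frac1{2\eps},
   \qquad
   H_\alpha(X+Y)\le H(X+Y)\le(2+o(1))\log\frac1\eps.
\]
Hence \(\kappa(\alpha)\ge\alpha'/2\), which completes (ii).

For (i), let \((X,Y)\) have law \(w\mathcal P_N+(1-w)\delta_{(0,0)}\), and let \(N\to\infty\) through odd integers. If \(\alpha=1\), take \(w=(\log N)^{-1/2}\). By \eqref{eq:example}, \eqref{eq:PN} and the concavity of entropy,
\[
   H(X+Y)\le w(3\log\log N+C)+o(1)\to0,
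   \qquad
   H(X-Y)\ge\frac w2\log N\to\infty,
\]
where \(o(1)\) is the entropy of the choice between the two components. If \(\alpha<1\), recall that \(\eps=1/\log N\), and define \(w\) by \(w^\alpha=\eps^{-\alpha/2}N^{\alpha-1}\). Then \(w\to0\). Since \(t\mapsto t^\alpha\) is increasing, concave and subadditive,
\begin{align*}
   \sum_sp_{X+Y}(s)^\alpha&\le1+w^\alpha\{(2m)^{1-\alpha}+\eps^\alpha N^{1-\alpha}\}\to1,\\
   \sum_dp_{X-Y}(d)^\alpha&\ge w^\alpha(1-\eps)^\alpha N^{1-\alpha}\to\infty.
\end{align*}
This proves (i).

It remains to show that \(\kappa(\alpha)>1\) in (iii). Here independent pairs suffice. On the torus \((\R/2\pi\Z)^k\), with normalized Haar measure, put \(\theta_0=-\theta_1-\cdots-\theta_k\) and
\[
   \mu(\theta)=1+2\eta\Big(\sin\theta_0+\sum_{j=1}^k\cos\theta_j\Big),
   \qquad
   U_\pm(\theta)=\pm2\cos\theta_0+2\sum_{j=1}^k\cos\theta_j.
\]
For small \(\eta>0\), the function \(\mu\) is a probability density. The \(2k+2\) characters \(e^{\pm i\theta_j}\) are distinct and non-trivial. Comparing Fourier coefficients, we see that the difference of two independent samples from \(\mu\) has density \(1+\eta^2U_+\), and their sum has density \(1+\eta^2U_-\).

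The integral \(\int U_+^n\) counts the words of length \(n\) in \(\pm\theta_0,\ldots,\pm\theta_k\) whose sum is identically zero. In such a word all the \(\theta_j\) have the same net multiplicity \(l\), and in \(\int U_-^n\) the word is counted with sign \((-1)^l\). The two integrals therefore agree for \(n\le k\), and their difference is \(4(k+1)!\) for \(n=k+1\). The binomial series gives
\[
   \int(1+\eta^2U_+)^\alpha-\int(1+\eta^2U_-)^\alpha
   =4(k+1)!\binom{\alpha}{k+1}\eta^{2k+2}+O(\eta^{2k+4}).
\]
The binomial coefficient is negative because \(k-1<\alpha<k\). Fix \(\eta\) for which this difference is negative.

Restrict \(\mu\) to the subgroup \(\Z_{M_1}\times\cdots\times\Z_{M_k}\), where the \(M_j\) are odd primes. The characters remain distinct and non-trivial, so the two densities are given by the same formulas, and the integrals become Riemann sums. Hence there is \(\gamma>0\) such that \(H_\alpha(X-Y)\ge H_\alpha(X+Y)+\gamma\) in this group whenever the primes are large enough.

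Take the product of \(n\) such examples, with all \(nk\) primes distinct. The product group is cyclic, say \(\Z_N\), and the gap is at least \(n\gamma\). Identify \(\Z_N\) with \(\{0,\ldots,N-1\}\). Reduction modulo \(N\) is at most two-to-one on the values of the real sum. The real-valued pair, which is i.i.d.\ and hence positive, therefore satisfies
\[
   H_\alpha(X-Y)\ge H_\alpha(X+Y)+n\gamma-\log2.
\]
Choosing \(n\) large finishes the proof.
\end{proof}

We now determine what remains true for Shannon entropy.

\begin{theorem}\label{thm:three}
For \(h\ge3\), let \(\mathcal E(h)\) be the infimum of \(H(X+Y)\) over all discrete positive pairs with \(H_\infty(X)\ge h\). Then
\[
   3\log h-\log\log h-C\le\mathcal E(h)\le3\log h+C.
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:PN}, with \(N\) the least odd integer exceeding \(e^h\).

For the lower bound we may assume that \(b=h/16\) exceeds a large absolute constant. Let \((X,Y)\) be a discrete positive pair with \(H_\infty(X)\ge h\). Write
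\[
   q=p_{X+Y},\qquad\Sigma=\{s:q(s)\ge e^{-b/2}\},\qquad\beta=\PP(X+Y\notin\Sigma).
\]
The function \(\lambda\mapsto\lambda\log(e/\lambda)\) is an increasing bijection of \((0,1]\). For \(s\in\Sigma\), define \(\lambda_s\in(0,1]\) by
\[
   \lambda_s\log(e/\lambda_s)=\min\{1,bq(s)\}.
\]
These quantities sum to at most \(b\). Moreover \(\lambda_s\ge e^{-b}\), since \((1+b)e^{-b}\le\min\{1,be^{-b/2}\}\). Let \(B\) be the autocorrelation supplied by Lemma \ref{lem:test}.

If \(X+Y\in\Sigma\) and \(B(X-Y)>0\), then \(2X=(X+Y)+(X-Y)\) lies in a fixed set of at most \(e^{b/2}e^{8b}\le e^{9b}\) points. This event has probability at most \(e^{9b-h}=e^{-7b}\). Since \(0\le B\le1\), Lemma \ref{lem:compare}(b) yields
\begin{equation}\label{eq:key}
   \frac14\sum_{s\in\Sigma}q(s)\sqrt{\lambda_s}\le\E B(X+Y)\le\E B(X-Y)\le\beta+e^{-7b}.
\end{equation}

Put \(\Theta=3\log b-\log\log b-7\). We claim that, for every atom \(s\) of \(X+Y\),
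\begin{equation}\label{eq:pointwise}
   \log\frac1{q(s)}\ge
   \begin{cases}
      \Theta-\dfrac b{16}\sqrt{\lambda_s}, & s\in\Sigma,\\[2mm]
      \Theta+\dfrac b4, & s\notin\Sigma.
   \end{cases}
\end{equation}
As \(b\) is large, \(\Theta\le b/16\). This settles the case \(s\notin\Sigma\) and the case \(\lambda_s=1\). In the remaining case \(bq(s)=\lambda_s\log(e/\lambda_s)\). With \(v=b\sqrt{\lambda_s}\), this reads
\[
   \log\frac1{q(s)}=3\log b-2\log v-\log(1+2\log b-2\log v).
\]
Let \(u=\max\{0,-\log v\}\). Then \(1+2\log b-2\log v\le3(1+u)\log b\), and so
\[
   \log\frac1{q(s)}+\frac v{16}\ge3\log b-\log\log b-\log3+\Big(\frac v{16}-2\log v-u\Big).
\]
The last bracket is non-negative for \(v\le1\), and it is at least \(2-2\log32>-5\) for \(v\ge1\). This proves \eqref{eq:pointwise}.

Averaging \eqref{eq:pointwise} with weights \(q(s)\) and using \eqref{eq:key}, we obtain
\[
   H(X+Y)\ge\Theta+\frac b4\Big(\beta-\frac14\sum_{s\in\Sigma}q(s)\sqrt{\lambda_s}\Big)
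   \ge\Theta-\frac b4e^{-7b}.
\]
Since \(b=h/16\), this is the required bound.
\end{proof}

The assumption on the atoms can be removed, at the cost of a larger second-order term. For a discrete variable \(Z\), define
\[
   L(Z)=\E\log\log\frac e{p_Z(Z)}\in[0,\infty].
\]

\begin{theorem}\label{thm:loglog}
Every discrete positive pair satisfies
\[
   3\max\{L(X),L(X-Y)\}\le H(X+Y)+7\log\big(1+H(X+Y)\big)+C.
\]
The constant \(3\) is optimal: under \(\mathcal P_N\), both \(L(X)\) and \(L(X-Y)\) are at least \(\log\log N-C\), while \(H(X+Y)\le3\log\log N+C\).
\end{theorem}

\begin{proof}
Assume that \(H=H(X+Y)\) is finite. Let \(p\) be the joint mass function, and put
\[
   \ell(x)=\log\log\frac e{p_X(x)},\qquad
   T=\log\frac{p_X(X)}{p(X,Y)},\qquad
   T'=\log\frac{p_X(Y)}{p(X,Y)}.
\]
These quantities are non-negative, and \(\E T'=\E T=H(Y\mid X)=H(X+Y\mid X)\le H\). Since \(p_{X-Y}(X-Y)\ge p(X,Y)\),
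\[
   \log\frac e{p_{X-Y}(X-Y)}\le e^{\ell(X)}+T\le e^{\ell(X)}(1+T).
\]
Jensen's inequality gives \(L(X-Y)\le L(X)+\log(1+H)\). It therefore suffices to prove
\begin{equation}\label{eq:LX}
   3L(X)\le H+4\log(1+H)+C.
\end{equation}

We split the atoms of \(X\) into layers on which \(\ell\) is nearly constant. We have \(\abs{e^{\ell(X)}-e^{\ell(Y)}}=\abs{T-T'}\), and \(\min\{1,\abs a\}\le2\abs{e^a-1}\) for all real \(a\). Hence
\[
   \Delta:=\min\{1,\abs{\ell(Y)-\ell(X)}\}\le2(T+T')e^{-\ell(X)}.
\]
By convexity, \(e^{\Delta\ell(X)}\le1-\Delta+\Delta e^{\ell(X)}\le1+2(T+T')\). Thus \(\E[\Delta\,\ell(X)]\le\log(1+4H)\).

If \(\tau\) is uniform on \([0,1)\), then \(\Delta\) is the probability over \(\tau\) that \(\lfloor\ell(X)+\tau\rfloor\ne\lfloor\ell(Y)+\tau\rfloor\). We can therefore fix \(\tau\) so that this event contributes at most \(\log(1+4H)\) to \(\E\ell(X)\). Set
\[
   V_j=\{x:\lfloor\ell(x)+\tau\rfloor=j\},\qquad w_j=\PP(X\in V_j,\,Y\in V_j),\qquad j\ge0.
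\]
On \(V_j\) we have \(j-1<\ell<j+1\). Consequently,
\begin{equation}\label{eq:layers}
   L(X)\le1+\sum_{j\ge0}jw_j+\log(1+4H).
\end{equation}

Let \(J=\{j\ge4:w_j\ge e^{-j}\}\). The indices outside \(J\) contribute at most \(C\) to the sum. For \(j\in J\), condition on \(\{X\in V_j,\,Y\in V_j\}\). The conditioned pair is positive, and its marginal has min-entropy at least \(e^{j-1}-1-j\ge e^{j-2}\). By Theorem \ref{thm:three}, the Shannon entropy \(H^{(j)}\) of its sum is at least \(3j-\log j-C\). In particular \(j\le H^{(j)}+C\), and so
\[
   3j\le H^{(j)}+\log(1+H^{(j)})+C.
\]
The conditioning events are disjoint, so \(\sum_{j\in J}w_jH^{(j)}\le H\). By Jensen's inequality,
\[
   3\sum_{j\in J}jw_j\le H+\log(1+H)+C.
\]
Together with \eqref{eq:layers}, this proves \eqref{eq:LX}.

Under \(\mathcal P_N\), we have \(L(X)\ge\log\log N\). By \eqref{eq:example}, every non-zero value of \(X-Y\) has probability at most \(1/N\). Hence
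\[
   L(X-Y)\ge\Big(1-\frac1{\log N}-\frac1N\Big)\log\log N\ge\log\log N-C.
\]
The bound on \(H(X+Y)\) is \eqref{eq:PN}.
\end{proof}

\begin{corollary}\label{cor:continuous}
\begin{enumerate}
\item[(a)] Let \((X,Y)\) be positive, and suppose that \(X\) has a density bounded by \(1\). Then, for every integer \(N\ge21\),
\[
   H\big(\lfloor N(X+Y)\rfloor\big)\ge3\log\log N-\log\log\log N-C.
\]
For each odd \(N\ge21\), there is a positive pair with a joint density and uniform marginals on \([0,1]\) for which the left-hand side is at most \(3\log\log N+C\).
\item[(b)] There is a positive pair, necessarily without a joint density, such that \(X\) is uniform on \([0,1]\), the difference \(X-Y\) is absolutely continuous, and \(X+Y\) lies almost surely in a set of Hausdorff dimension zero.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the pair \((\lfloor NX\rfloor,\lfloor NY\rfloor)\) is positive, and its marginal has min-entropy at least \(\log N\). Its sum is smaller than \(\lfloor N(X+Y)\rfloor\) by \(0\) or \(1\), so the two entropies differ by at most \(\log2\). The lower bound follows from Theorem \ref{thm:three}. For the example, take a pair with law \(\mathcal P_N\), add independent uniform variables on \([0,1)\) to the two coordinates, and divide by \(N\). Averaging \(u\) over the added variables shows that \eqref{eq:positive} is preserved.

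For (b), take independent triples \((X_j,Y_j,D_j)\), \(j\ge1\), from Lemma \ref{lem:example}, with \(N_j=3^j\) and \(\eps_j=(j+1)^{-2}\). Then \(m_j\le Cj^5\). Put \(Q_j=N_1\cdots N_j\) and
\[
   X=\sum_{j\ge1}\frac{X_j}{Q_j},\qquad Y=\sum_{j\ge1}\frac{Y_j}{Q_j}.
\]
The marginals are uniform on \([0,1]\). Tensor products of positive semi-definite matrices are positive semi-definite, so the partial sums form positive pairs. Passing to the limit gives \eqref{eq:positive} for continuous \(u\), and approximation in \(L^2[0,1]\) gives it in general.

Let \(G_J=\bigcap_{j>J}D_j^c\). Since \(\sum_j\eps_j<\infty\), we have \(\PP(G_J)\to1\). On \(G_J\), for every \(n>J\), the sum \(X+Y\) lies in a fixed union of at most
\[
   \prod_{j\le J}(2N_j)\prod_{J<j\le n}(2m_j)=e^{O_J(n\log n)}
\]
intervals of length \(2/Q_n=2\cdot3^{-n(n+1)/2}\). The intersection of these unions over \(n\) has Hausdorff dimension zero, and so does the union of the resulting sets over \(J\).

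Conditionally on \(G_J\), the differences \(X_j-Y_j\), \(j>J\), are independent and uniform modulo \(N_j\). By downward induction on \(i\), for \(J\le i<n\) the integer \(\sum_{i<j\le n}(X_j-Y_j)Q_n/Q_j\) is uniform modulo \(Q_n/Q_i\). Taking \(i=J\) and letting \(n\to\infty\), we find that \(Q_J(X-Y)\) is uniform modulo \(1\) given \(G_J\). Thus \(X-Y\) is absolutely continuous on each \(G_J\), and (b) follows.
\end{proof}

The Cauchy-kernel laws behave differently, because they admit a third variable to which Ruzsa's triangle argument can be applied.

\begin{proposition}\label{prop:cauchy}
Let \((X,Y)\) have the mass function \eqref{eq:cauchy}, or more generally any discrete law that is a mixture of i.i.d.\ laws. Then
\[
   H(X)\le3H(X+Y),\qquad H_\alpha(X-Y)\le2H_\alpha(X+Y)\quad(1\le\alpha<\infty).
\]
For general discrete positive pairs the first inequality is false, and the second holds if and only if \(\alpha\ge4/3\).
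\end{proposition}

\begin{proof}
The identity
\[
   \frac{d_id_j}{c_i+c_j}=\int_0^\infty(d_ie^{-tc_i})(d_je^{-tc_j})\dd t
\]
shows, after normalizing the factors, that \eqref{eq:cauchy} is a mixture of i.i.d.\ laws. For any such mixture, let \(Z\) be a third conditionally independent copy. The variables \(X+Y\), \(X+Z\) and \(Y+Z\) have the same law. The last two determine \(X-Y\), and all three determine \(X\). This proves the two Shannon inequalities.

Let \(\alpha>1\). Choose \(\phi\ge0\) with \(\norm\phi_{\alpha'}=1\) and \(\E\phi(X+Y)=\norm{p_{X+Y}}_\alpha\). The function \(\psi(d)=\sup_s\phi(s+d)\phi(s)\) satisfies \(\sum_d\psi(d)^{\alpha'}\le\sum_{d,s}\phi(s+d)^{\alpha'}\phi(s)^{\alpha'}=1\). Conditioning on \(Z\) and the mixing variable, and applying the inequalities of Jensen and H\"older, we get
\[
   \norm{p_{X+Y}}_\alpha^2\le\E[\phi(X+Z)\phi(Y+Z)]\le\E\psi(X-Y)\le\norm{p_{X-Y}}_\alpha.
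\]
This is the second inequality. The statements about positive pairs follow from Theorems \ref{thm:three} and \ref{thm:renyi}.
\end{proof}

\begin{remark}
The logarithmic growth in Theorem \ref{thm:three} occurs only at the Shannon order. For \(\alpha>1\), let \(X\) be uniform on \(\{\pm1,\ldots,\pm N\}\), and let \(Y\) be \(X\) times an independent symmetric sign. The pair is i.i.d.\ given \(\abs X\), hence positive. Since \(\PP(X+Y=0)=1/2\), the entropy \(H_\alpha(X+Y)\) stays bounded as \(N\to\infty\).

For \(0<\alpha<1\), the growth is linear. Let \((X,Y)\) be a discrete positive pair with \(H_\infty(X)\ge h\), and suppose that \(K=H_\alpha(X+Y)\) is finite. With \(q=p_{X+Y}\), the set \(\Sigma=\{q\ge2^{-1/(1-\alpha)}e^{-K}\}\) has mass at least \(1/2\) and size \(m\le2^{1/(1-\alpha)}e^K\). The autocorrelation \(B\) of \(\mathbf 1_{\{0\}}+m^{-1/2}\mathbf 1_\Sigma\) satisfies \(B\ge m^{-1/2}\) on \(\Sigma\), \(0\le B\le4\), and \(\sum_dB(d)\le4m\). Every value of \((X+Y,X-Y)\) has probability at most \(e^{-h}\). Lemma \ref{lem:compare}(b) therefore gives
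\[
   \frac1{2\sqrt m}\le\E B(X-Y)\le4\sum_s\min\{q(s),me^{-h}\}\le4\big(me^{K-h}\big)^{1-\alpha}.
\]
Hence \(H_\alpha(X+Y)\ge\frac{2(1-\alpha)}{5-4\alpha}\,h-C_\alpha\), where \(C_\alpha\) depends only on \(\alpha\).
\end{remark}

\end{document}
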